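# Polynomial Endogenous Heteroskedasticity with a Discrete Instrument: Identification and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear models with endogenous heteroskedasticity, the average effect can be estimated at the root-$n$ rate when both the skedastic function and the control function are polynomials. This paper determines what remains when the control function is nonparametric. We consider a continuous regressor with a location-scale first stage, a skedastic polynomial of degree $k$, an instrument with $K$ values, and no covariates. Three instrument values identify the average effect for every $k$. Two values suffice for $k\le2$ and can fail from $k=3$ on. We then obtain the exact minimax rate for $K\ge3$ equally spaced values, a homoskedastic first stage with bounded error, a positive skedastic function, and a control function with $s$ derivatives, under standard boundedness conditions. In that setting, uniform root-$n$ estimation is possible if and only if $k\le 2K-3$, however large $s$ is.

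## 1 Introduction

This paper asks how much of the parametric structure used to handle endogenous heteroskedasticity can be given up, and at what cost. When the scale $g(D)$ of the structural error depends on an endogenous regressor $D$, two-stage least squares is generally inconsistent for the average effect. Alejo, Galvao, Martinez-Iriarte and Montes-Rojas (2024), henceforth AGMM, restore root-$n$ consistency with a control function (CF) estimator. They assume that $g$ is a polynomial and that the CF, $r(V)$, is a polynomial without a constant in the first-stage error $V$. We keep the first assumption, remove the second, and study an instrument with $K$ values. The regressor is continuous and there are no covariates.

We begin with identification. If $g$ has degree $k$, the regression of the outcome on $D$ given $V$ has $k+1$ coefficients but is observed at only $K$ points. Nevertheless, with a location-scale first stage, three instrument values identify the average effect for every $k$. A binary instrument suffices for $k\le 2$, and we give an explicit cubic example in which it fails.

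Our main result concerns precision. Suppose that the instrument has $K\ge3$ equally spaced values, the first stage is homoskedastic with a bounded error, $g$ is positive, and $r$ has $s$ derivatives. Under the bounds in Assumption 2 below, the minimax rate is exactly $n^{-\rho}$, where

$$
\rho=\min\left\{\frac12,\ \frac{s+1}{2s+2a+1},\ \frac{s+2}{2s+2b+1}\right\},\qquad
a=\left\lfloor\frac{k}{2K-2}\right\rfloor,\quad b=\left\lfloor\frac{k-1}{K-1}\right\rfloor. \tag{1}
$$

Thus three values are enough for identification, while uniform root-$n$ estimation requires $K\ge(k+3)/2$. The lower bound holds with a known first stage and normal regression errors. The upper bound uses an estimated first stage and only a bounded conditional variance. No logarithmic factor separates them.

The closest earlier work allows a separate random coefficient on each power of $D$. Florens, Heckman, Meghir and Vytlacil (2008) identify average effects in that model with a continuous instrument. Masten and Torgovitsky (2014) use $k+1$ instrument values and estimate a trimmed average at the root-$n$ rate. Newey and Stouli (2018) show that the underlying rank condition cannot hold with fewer values. Those models are more general than the one studied here. We need fewer values because the AGMM model has a scalar structural error and a linear mean. Torgovitsky (2015) and D'Haultfœuille and Février (2015) also exploit a scalar error, but they require full independence of the instrument, whereas the CF condition restricts only a conditional mean. Abrevaya and Xu (2023) use second moments and a binary treatment.

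Slow rates caused by singular conditional designs are familiar from Graham and Powell (2012); see also Escanciano (2020). In that panel setting, Chen, Jin and Ren (2026) extrapolate across the singular point and approach rates of the form $n^{-(m+1)/(2m+3)}$. Our upper bound also uses extrapolation. Here, however, the instrument moves every individual by the same amount. The singular points are created by the unknown function $g$, and their number, location and order are unknown.

Section 2 sets out the model and Section 3 treats identification. Section 4 gives the lower bounds, Section 5 constructs a rate-optimal estimator, and Section 6 concludes. The Appendix contains the proofs.

## 2 A linear model with a nonparametric control function

### 2.1 Model

Label the instrument values $0,\dots,K-1$. The model is

$$
Y=\alpha_2+D\alpha_1+g(D)\varepsilon,\qquad D=d_Z(V),\qquad d_z(v)=\mu_z+\sigma_zv, \tag{2}
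$$

with $\sigma_z>0$ and the normalization $\sigma_0=1$. Without covariates, the AGMM first stage has this form. The target is the average effect $\alpha_1$, and we write $\alpha=(\alpha_1,\alpha_2)'$. Let $\Pi_k$ be the space of real polynomials of degree at most $k\ge1$, with the Euclidean norm and inner product on coefficients.

**Assumption 1.** *(i) The sample $(Y_i,D_i,Z_i)_{i=1}^n$ is i.i.d., every instrument value has positive probability, and the maps $d_0,\dots,d_{K-1}$ are distinct. (ii) $V$ is independent of $Z$ and continuously distributed, with mean zero and finite variance. Its support is an interval $I$. (iii) $E[\varepsilon|V,Z]=r(V)$, where $r$ is continuous on $I$ and $E[r(V)]=0$. (iv) $g\in\Pi_k$.*

The conditional means and variances of $D$ identify the first stage, and hence $V$. The observable regression is

$$
E[Y|V=v,Z=z]=\alpha_2+\alpha_1d_z(v)+g(d_z(v))\,r(v).
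$$

### 2.2 Motivation: the role of the polynomial control function

The CF assumption of AGMM makes $r$ finite-dimensional, and it also imposes $r(0)=0$. The latter is a substantive restriction, because $E[r(V)]=0$ already fixes the location of $r$. It identifies $\alpha$ directly from the individuals with $V=0$.

To see what happens without that assumption, take two structures $\theta=(\alpha,g,r)$ and $\tilde\theta=(\tilde\alpha,\tilde g,\tilde r)$ with the same first stage. Define the polynomials

$$
\ell(y)=\alpha_2-\tilde\alpha_2+(\alpha_1-\tilde\alpha_1)y,\qquad p_v=\ell+r(v)g-\tilde r(v)\tilde g. \tag{3}
$$

The two regressions differ by $p_v(d_z(v))$, and the two parameters differ by $\ell=E[p_V]$. The question is how large $E[p_V]$ can be when each $p_v$ nearly vanishes at the $K$ points $d_z(v)$.

## 3 Identification

Whatever $k$ is, all the polynomials $p_v$ lie in a single space of dimension at most three. This lets us use a classical property of Chebyshev systems.

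**Lemma 1.** *Let $j\in\{2,3\}$, let $q_1,\dots,q_j$ be linearly independent polynomials, and let $d_0,\dots,d_{j-1}$ be distinct increasing affine maps. Then $v\mapsto\det[q_i(d_z(v))]_{i,z}$ is not the zero polynomial.*

**Theorem 1.** *Under Assumption 1, $\alpha$ is identified if $K\ge3$, or if $K=2$ and $k\le2$. If $K=2$ and $k\ge3$, there are two observationally equivalent structures satisfying Assumption 1, with skedastic functions positive on the support of $D$, that have $\alpha_1=1$ and $\alpha_1=0$.*

The following example proves the second statement.

**Example 1.** Let $D=V+2Z-1$ with $Z\in\{0,1\}$, and set

$$
Q(v)=v^4-2v^2+8,\qquad A(v)=\frac{2-v^2}{Q(v)},\qquad B(v)=\frac{2v(v^2-1)}{Q(v)}.
$$

The identity

$$
(2-v^2)(y^3+3y)+2v(v^2-1)(1+y^2)-Q(v)y=\big((y-v)^2-1\big)\big((2-v^2)y+2v\big)
$$

gives $D=A(V)(D^3+3D)+B(V)(1+D^2)$. The substitution $v\mapsto\sqrt8/v$ shows that $\int_0^\infty v^2/Q=\sqrt8\int_0^\infty1/Q$, so $\int_0^\infty A<0$. Since $A(0)>0$, there is a $T>0$ with $\int_0^TA=0$. Let $V$ be uniform on $[-T,T]$. Then $E[A(V)]=E[B(V)]=0$.

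For small $\eta>0$, take

$$
g(y)=1+y^2,\qquad \tilde g(y)=1+y^2+\eta(y^3+3y),\qquad r=A/\eta-B,\qquad \tilde r=A/\eta.
$$

Then $D+g(D)r(V)=\tilde g(D)\tilde r(V)$. With an independent $U\sim N(0,1)$, put $\varepsilon=r(V)+U/g(D)$ and $\tilde\varepsilon=\tilde r(V)+U/\tilde g(D)$. Both structures satisfy Assumption 1, and $D+g(D)\varepsilon=\tilde g(D)\tilde\varepsilon$.

## 4 Lower bounds

### 4.1 The minimax bound

Fix an integer $s\ge1$ and a constant $L$. Let $\mathcal P$ be the class of distributions generated under Assumption 1 and the following conditions.

**Assumption 2.** *(i) $d_z(v)=\pi_2+\pi_1z+v$, with $1/L\le\pi_1\le L$, $|\pi_2|\le L$ and $P(Z=z)\ge1/L$. (ii) $I=[-1,1]$, and the density of $V$ lies between $1/L$ and $L$ on $I$. (iii) $\|\alpha\|\le L$, $\|g\|\le L$, and $g\ge1/L$ on the convex hull $H$ of the support of $D$. (iv) The functions $r,r',\dots,r^{(s-1)}$ are bounded by $L$ and $L$-Lipschitz. (v) $\mathrm{Var}[Y|D,Z]\le L$.*

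**Theorem 2.** *Let $K\ge3$, let $L$ be sufficiently large, and define $\rho$ by (1). There is a $c>0$ such that, for all large $n$,*

$$
\inf_{\hat\alpha_1}\ \sup_{P\in\mathcal P}P\big(|\hat\alpha_1-\alpha_1|\ge cn^{-\rho}\big)\ge\frac14 .
$$

*The bound holds in a submodel with a known first stage and standard normal regression errors.*

For a three-valued instrument, the first exponents are as follows.

| $k$ | 1–3 | 4–6 | 7 | 8 | 9–10 |
|---|---|---|---|---|---|
| $\rho$ | $\frac12$ | $\frac{s+1}{2s+3}$ | $\frac{s+2}{2s+7}$ | $\frac{s+1}{2s+5}$ | $\frac{s+2}{2s+9}$ |

### 4.2 The least favorable structures

Let $g,q\in\Pi_k$ be linearly independent, with $g>0$ on $H$, and suppose that their span contains a polynomial $\ell$ of degree exactly one. Put $t_z(v)=(q/g)(d_z(v))$. We call $v_0\in(-1,1)$ a *contact of order $m$* if

$$
t_z(v)-t_0(v)=O(|v-v_0|^m)\quad\text{for every }z.
$$

Near a contact, the polynomial $q-t_0(v)g$ is almost invisible to the data. At the contact it has $K$ roots, so it is not linear. A second invisible direction is therefore needed to produce a linear difference $E[p_V]$. There are two ways to obtain one:

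- *Type 1 of order $m$:* there are two contacts $v_1,v_2$ of order $m$ with $t_0(v_1)\ne t_0(v_2)$.
- *Type 2 of order $m$:* there is one contact $v_0$ of order $m$ with $t_0'(v_0)\ne0$.

These give the two nonparametric terms in (1).

**Lemma 2.** *Fix a first stage with $V$ uniform on $[-1,1]$, and let $(g,q)$ be of type $j\in\{1,2\}$ and order $m$. Fix $\eta\neq0$ such that $\tilde g=g+\eta q>0$ on $H$. For large $n$ there are two structures with skedastic functions $g$ and $\tilde g$, standard normal regression errors, and $\|\alpha\|,\|\tilde\alpha\|\le1$, that satisfy Assumption 1 and satisfy Assumption 2(iv) with $L=1$. Under one of them, any estimator of $\alpha_1$ errs by at least $cn^{-(s+j)/(2s+2m+1)}$ with probability at least $1/4$, where $c>0$ does not depend on $n$.*

**Lemma 3.** *Let $d_z(v)=\pi_2+\pi_1z+v$ with $\pi_1>0$, and let $m\ge1$.*

*(i) A pair of type 1 and order $m$ exists if $k>2m(K-1)$, and a pair of type 2 and order $m$ exists if $k>m(K-1)$. In both cases $g$ can be taken linear.*

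*(ii) If $k=2m(K-1)$, a pair of type 1 and order $m$ exists when $\pi_1$ is small enough and $\pi_2=-(K-1)\pi_1/2$.*

**Example 2.** Let $K=3$, $D=V+(Z-1)/4$, $q(y)=y$ and $g(y)=27+110y^2-32y^4$, which is positive on $H=[-5/4,5/4]$. Individuals with $V=3/4$ have $D\in\{1/2,3/4,1\}$, and $g(D)=105D$ at all three values. Those with $V=-3/4$ have $g(D)=-105D$. Within either group, heteroskedasticity looks exactly like a linear effect. The pair is of type 1 and order one, so no estimator converges uniformly faster than $n^{-(s+1)/(2s+3)}$.

Unequal spacing or a heteroskedastic first stage can raise the root-$n$ threshold by at most one degree.

**Proposition 1.** *Fix any first stage satisfying Assumption 1 with $K\ge2$ and $V$ uniform on $[-1,1]$. Over the structures satisfying Assumptions 1 and 2(iii)–(v), with $L$ large, the bound of Theorem 2 holds with $a$ and $b$ in (1) replaced by $a'=\lfloor(k+1)/(2K)\rfloor$ and $b'=\lfloor(k+1)/K\rfloor$. In particular, uniform root-$n$ estimation is impossible if $k\ge2K-1$.*

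**Remark 1.** Example 1 and the lower bounds use the fact that the CF condition restricts only the conditional mean of $\varepsilon$. If $(\varepsilon,V)$ were fully independent of $Z$, conditional variances would also carry information about $g$. We make no claim about that smaller model.

**Remark 2.** These are worst-case bounds. In the least favorable structures, endogeneity is concentrated in narrow ranges of $V$. Faster convergence at particular distributions is not ruled out.

## 5 Estimation

The estimator below shows that (1) is attainable. It uses $k$, $s$ and $L$, and it is not designed for ease of computation. Write $\nu=n^{-1/2}$ and $\delta_n=n^{-\rho}$.

### 5.1 First stage

Let $\hat V_i$ be the OLS residual from the regression of $D$ on $(1,Z)$, truncated to $[-1,1]$. Split the sample into halves $l=1,2$, and let $n_{lz}$ count the observations in half $l$ with $Z_i=z$. For numbers $\xi_1,\dots,\xi_n$ and an interval $J\subset I$, define

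$$
\langle\xi\rangle_{l,J}=\max_z\ \sup_{J'\subset J}\left|\frac1{n_{lz}}\sum_{i\in\text{half }l,\ Z_i=z}\xi_i\,1\{\hat V_i\in J'\}\right|,
$$

where $J'$ ranges over intervals and empty averages are zero. Interval sums of residuals are used in a similar way by Davies and Kovac (2001).

### 5.2 Second stage

Let $\Theta$ be the set of $(\alpha,g,r)$ such that $\|\alpha\|\le L$, $g\in\Pi_k$, $\|g\|\le L$, $g(D_i)\ge1/L$ for all $i$, and $r$ satisfies Assumption 2(iv). Put

$$
U_i(\theta)=Y_i-\alpha_2-\alpha_1D_i-g(D_i)r(\hat V_i),\qquad
Q_l(\theta)=\Big|\frac1n\sum_{i=1}^n r(\hat V_i)\Big|+\langle U(\theta)\rangle_{l,I}.
$$

The set $\Theta$ is compact and the criteria used here are continuous, so measurable minimizers exist. Let the pilot $\check\theta$ minimize $Q_1$. If $k\le2K-3$, set $\hat\theta=\check\theta$.

Otherwise we add local moments where the first half of the sample indicates that $r$ is large. A *cell* is a dyadic subinterval of $I$ of length $W\in\{1,1/2,1/4,\dots\}$. Its *score* is $\langle Y-\check\alpha_2-\check\alpha_1D\rangle_{1,J}$, where $J$ is the cell. Let $M=3kK+1$ and

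$$
\mathcal T=\{(W,R)\text{ dyadic}:\ W\le R\le1,\ RW^{s+1}\ge\delta_n\},\qquad \omega(W,R)=W^{-a}R^{1+a-b}.
$$

For each $(W,R)\in\mathcal T$, rank the cells of length $R$ by the highest score among their subcells of length $W$, and retain the top $M$. Within each retained cell, select the $M$ highest-scoring subcells of length $W$. Take all of them when fewer than $M$ are available, and break ties from left to right. Call the selected family $\mathcal J(W,R)$. The estimator $\hat\theta$ minimizes

$$
Q^*(\theta)=Q_2(\theta)+\frac{\nu}{\delta_n}\sum_{(W,R)\in\mathcal T}\omega(W,R)\max_{J\in\mathcal J(W,R)}\langle U(\theta)\rangle_{2,J}.
$$

**Theorem 3.** *Let $K\ge3$. Under Assumptions 1 and 2,*

$$
\lim_{C\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P}P\big(\|\hat\alpha-\alpha\|>Cn^{-\rho}\big)=0 .
$$

**Corollary 1.** *For $K\ge3$ and $L$ sufficiently large, the minimax rate for $\alpha_1$ over $\mathcal P$ is $n^{-\rho}$. Uniform root-$n$ estimation is possible if and only if $k\le2K-3$. This threshold is unchanged if $r(0)=0$ is also imposed.*

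## 6 Conclusion

With a continuous regressor and at least three instrument values, the polynomial CF assumption of AGMM is not needed for identification. Under Assumption 2, it can also be dropped without any loss in rate when $k\le2K-3$. For higher degrees, no finite order of smoothness can replace it, and (1) gives the exact cost of the replacement.

## Appendix

### A.1 Proof of Lemma 1

Take $j=3$. By linear independence, none of the rational functions

$$
q_1,\qquad (q_2/q_1)',\qquad \big((q_3/q_1)'/(q_2/q_1)'\big)'
$$

is identically zero. Hence none has a zero or a pole on some half-line $(T,\infty)$. Suppose that $p=\sum c_iq_i$ has three zeros there. Apply Rolle's theorem to $p/q_1$, and then to $(p/q_1)'/(q_2/q_1)'$. This gives $c_3=0$, then $c_2=0$, and then $c_1=0$. For large $v$ the three points $d_z(v)$ are distinct and exceed $T$, so the determinant is nonzero. For $j=2$, one application of Rolle's theorem suffices. ∎

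### A.2 Proof of Theorem 1

Observationally equivalent structures have the same first stage. By continuity, they satisfy $p_v(d_z(v))=0$ for all $z$ and all $v\in I$.

Suppose that $\mathrm{span}(\ell,g,\tilde g)$ has dimension at most $j=\min(K,3)$. Enlarge it to dimension $j$. By Lemma 1, $p_v=0$ for all but finitely many $v$. Thus $\ell=E[p_V]=0$.

In the remaining case, $K=k=2$ and $\ell,g,\tilde g$ are linearly independent. Then $p_v\ne0$ for every $v$. Let $\lambda(v)$ be the coefficient of $y^2$ in $p_v$. We have

$$
p_v(y)=\lambda(v)(y-d_0(v))(y-d_1(v))
$$

whenever $d_0(v)\ne d_1(v)$, and hence on all of $I$ by continuity. So $\lambda$ is continuous and never zero on the interval $I$, which gives $E[\lambda(V)]\ne0$. This contradicts the fact that $E[p_V]=\ell$ has degree at most one. Example 1 proves the last statement. ∎

### A.3 Proof of Lemma 2

We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Let $w=n^{-1/(2s+2m+1)}$, and let $\psi\ge0$ be smooth and supported in $[-1/2,1/2]$, with $\psi(0)=1$. For type 2, set $v_1=v_0-w$ and $v_2=v_0+w$. For either type, put

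$$
\psi_i(v)=\psi\big((v-v_i)/w\big),\qquad \bar t_i=E[\psi_i(V)t_0(V)]/E[\psi_i(V)].
$$

For large $n$, $E[\psi_i(V)]=\kappa w$ with $\kappa=\frac12\int\psi$, and $|\bar t_1-\bar t_2|$ is at least a positive constant times $w^{j-1}$. Since $\ell\in\mathrm{span}(g,q)$, there are bounded $c_1,c_2$ with

$$
w^{j-1}\ell=c_1(q-\bar t_1g)+c_2(q-\bar t_2g).
$$

For a small constant $c_0>0$, define

$$
p_v=c_0w^s\big(c_1\psi_1(v)+c_2\psi_2(v)\big)\big(q-t_0(v)g\big).
$$

Then $E[p_V]=\delta\ell$, where $\delta=c_0\kappa w^{s+j}$. The coefficients of $p_v$ and their first $s$ derivatives in $v$ are $O(c_0)$. The last factor equals $g(d_z(v))(t_z(v)-t_0(v))$ at $d_z(v)$. So $p_v(d_z(v))$ is $O(c_0w^{s+m})$, and it vanishes outside a set of length $2w$. Hence $E[p_V(D)^2]=O(c_0^2/n)$.

Define $r$ and $\tilde r$ by $p_v-\delta\ell=r(v)g-\tilde r(v)\tilde g$. Both have mean zero, and for small $c_0$ both satisfy Assumption 2(iv) with $L=1$. With an independent $U\sim N(0,1)$, consider

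$$
Y=\delta\ell(D)+g(D)\big(r(V)+U/g(D)\big)\qquad\text{and}\qquad Y=\tilde g(D)\big(\tilde r(V)+U/\tilde g(D)\big).
$$

The Kullback–Leibler divergence between the two samples is $nE[p_V(D)^2]/2$, which is at most $1/2$ for small $c_0$. By Pinsker's inequality, their total variation distance is at most $1/2$. The slopes differ by $\delta|\ell'|$. So under one of the two structures, any estimator errs by at least $\delta|\ell'|/2$ with probability at least $1/4$. ∎

### A.4 Proof of Lemma 3

Write $\Delta f(y)=f(y+\pi_1)-f(y)$. By telescoping, $v$ is a contact of order $m$ if $\Delta(q/g)$ vanishes to order $m$ at the *nodes* $d_0(v),\dots,d_{K-2}(v)$.

*(i)* For type 1, choose nonzero $v_1,v_2\in(-1,1)$ with $v_1-v_2\notin\pi_1\mathbb Z$, and let $\Lambda f=f(d_0(v_1))-f(d_0(v_2))$. For type 2, choose a nonzero $v_0\in(-1,1)$ and let $\Lambda f=f'(d_0(v_0))$. In either case, the total number $m^*$ of vanishing conditions at the nodes is at most $k-1$.

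The operator $\Delta$ maps the polynomials in $\Pi_{m^*}$ without a constant bijectively onto $\Pi_{m^*-1}$. By Hermite interpolation, each smooth $f$ on $H$ therefore has a unique such polynomial $P_f$ for which $\Delta(f-P_f)$ vanishes to order $m$ at all nodes. The functional $Tf=\Lambda(f-P_f)$ is a finite linear combination of values of $f$ and its derivatives.

This functional is not zero. Indeed, $P_f=0$ when $f$ has period $\pi_1$, and some such $f$ has $\Lambda f\ne0$. Now let $f_x(y)=1/(y-x)$. By uniqueness of partial fractions, $Tf_x$ is a nonzero rational function of $x$. Choose a large $x$ with $Tf_x\ne0$, and set

$$
g(y)=\ell(y)=1-y/x,\qquad q=g\cdot(f_x-P_{f_x}).
$$

Then $g>0$ on $H$, and $q$ is a polynomial of degree at most $m^*+1\le k$. The required contacts hold, and $\Lambda(q/g)\ne0$. The last fact also shows that $g$ and $q$ are linearly independent.

*(ii)* On the even polynomials in $\Pi_k$, define

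$$
(\mathcal D_\pi f)(y)=\pi^{-1}\big[(y-\pi/2)f(y+\pi/2)-(y+\pi/2)f(y-\pi/2)\big].
$$

This operator maps that space into itself. As $\pi\to0$ it converges to $f\mapsto yf'-f$, which is invertible there because it multiplies $y^i$ by $i-1$. Put $y_z=3/4+(z-(K-2)/2)\pi_1$. For small $\pi_1$, there is thus an even $g\in\Pi_k$ with

$$
\mathcal D_{\pi_1}g=-\prod_{z=0}^{K-2}(1-y^2/y_z^2)^m .
$$

As $\pi_1\to0$, this polynomial converges to

$$
g_0(y)=1+y\int_0^y\frac{1-(1-16x^2/9)^{k/2}}{x^2}\,dx ,
$$

and $g_0\ge1$ for $y^2\le9/8$. So $g\ge1/2$ on $H$ when $\pi_1$ is small.

Take $q(y)=\ell(y)=y$. The numerator of $\Delta(q/g)(y-\pi_1/2)$ is $-\pi_1\mathcal D_{\pi_1}g(y)$. The nodes of $v=\pm3/4$, shifted by $\pi_1/2$, are the points $\pm y_z$. Hence $\pm3/4$ are contacts of order $m$. For small $\pi_1$, $t_0$ has opposite signs at them. ∎

### A.5 Proofs of Theorem 2 and Proposition 1

The bound of order $n^{-1/2}$ follows from the normal regression submodel $g=1$, $r=0$. For the second term of (1), apply Lemmas 2 and 3 with type 1 and $m=a$. For the third, apply them with type 2 and $m=b$. If $a=0$, or if $b\le1$, the corresponding term exceeds $1/2$ and there is nothing to prove. The first stage, $g$ and $\tilde g$ do not depend on $n$, so Assumption 2 holds for large $L$. This proves Theorem 2.

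For Proposition 1, let $g=\ell$ have degree one and be positive on $H$. Choose $v_1,v_2\in(-1,1)$ so that the $2K$ points $d_z(v_i)$ are distinct.

If $a'\ge1$, Hermite interpolation gives a $q$ of degree at most $2Ka'-1\le k$ that agrees to order $a'$ with $0$ at each $d_z(v_1)$, and with $g$ at each $d_z(v_2)$. This pair is of type 1 and order $a'$.

If $b'\ge2$, it gives a $q$ of degree at most $Kb'-1\le k$ that agrees to order $b'$ with $g(y)(y-d_z(v_1))/\sigma_z$ at each $d_z(v_1)$. Then $t_z(v)=v-v_1+O(|v-v_1|^{b'})$, so this pair is of type 2 and order $b'$. Lemma 2 completes the proof. ∎

### A.6 Two auxiliary lemmas

From here on $K\ge3$, and $\lesssim$ denotes inequality up to a constant that is uniform over $n$ and $\mathcal P$. Note that $a\le b$ and $\lfloor k/(K-1)\rfloor\le2a+1$.

For a two-dimensional space $S\subset\Pi_k$ with orthonormal basis $q_1,q_2$, define

$$
N(y)=q_1(y)q_2(y+\pi_1)-q_1(y+\pi_1)q_2(y),\qquad N^*(v)=\max_{0\le z\le K-2}|N(d_z(v))|.
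$$

The first lemma bounds the order of contact uniformly, including when contacts merge.

**Lemma 4.** *There is a $c>0$, depending only on $(k,K,L)$, with the following property. Let $(\pi_1,\pi_2,g)$ satisfy Assumption 2. Suppose that $S$ contains $g$ and lies within distance $c$ of an element of $\Pi_1$ of norm one. Then there are a number $x$ with $|x|\le1/c$ and a set $\mathcal A\subset\mathbb R$ of at most $kK$ points, containing $\mathcal B=\{x-\pi_2-\pi_1z:0\le z\le K-2\}$, such that*

$$
N^*(v)\ge c\,\mathrm{dist}(v,\mathcal A)^a\,\mathrm{dist}(v,\mathcal B)^{b-a}\qquad\text{for all }v\in I. \tag{A.1}
$$

*Proof.* Suppose that there is a counterexample for each $c=1/i$. Pass to a subsequence along which the first stages, the bases, the functions $g$ and the unit elements of $\Pi_1$ converge. Symbols without the index $i$ denote the limits. We show that the conclusion holds with a fixed constant for all large $i$, which is a contradiction.

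The limit space has a basis $\ell_0,q$ with $\ell_0\in\Pi_1$. So $N$ is a nonzero multiple of

$$
\ell_0(y)q(y+\pi_1)-\ell_0(y+\pi_1)q(y). \tag{A.2}
$$

This polynomial is not zero, because a periodic rational function is constant. Its degree is at most $k$, and at most $k-1$ if $\ell_0$ is constant. If $N^*>0$ on $I$, uniform convergence gives the conclusion with $x=0$ and $\mathcal A=\mathcal B$. Assume then that $N^*(v_0)=0$ for some $v_0\in I$.

*Counting zeros.* Choose a grid of mesh $\pi_1$ that avoids the zeros of $N$, and color its half-open intervals cyclically with $K-1$ colors. For any $v$, the points $d_0(v),\dots,d_{K-2}(v)$ include exactly one of each color. In particular, each color contains a zero $d_z(v_0)$ of $N$. We claim that some color contains at most $2a+1$ zeros, counted with multiplicity, each of multiplicity at most $b$.

This is clear if some color contains at most $b$ zeros. Otherwise, since $(b+1)(K-1)\ge k$, every color contains exactly $b+1=k/(K-1)\le2a+1$ zeros. The claim can then fail only if each color has a single distinct zero, that is, if

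$$
N(y)=\text{const}\cdot\prod_{z=0}^{K-2}(y-d_z(v_0))^{b+1}.
$$

In that case $N$ has degree $k$, so $\ell_0$ has a root $x_0$, and (A.2) gives $N(x_0)=N(x_0-\pi_1)$. Also, $N^*(v_0)=0$ implies that $\ell_0/g$ takes the same value at all $K$ points $d_z(v_0)$. That value is not zero, and $g>0$ there, so $x_0\notin[d_0(v_0),d_{K-1}(v_0)]$. Hence $x_0$ and $x_0-\pi_1$ lie on the same side of all zeros of $N$, where $|N|$ is strictly monotone. This contradiction proves the claim.

*Choosing $x$.* Fix such a color, and let it contain $m\le2a+1$ zeros. Take a compact interval containing $H$ in its interior. Let $\mathcal C$ be its intersection with a closed neighborhood of the color, chosen small enough to exclude the other zeros of $N$.

By Hurwitz's theorem, $N_i$ has $m$ complex zeros that converge to the chosen ones. Let $\zeta_1\le\dots\le\zeta_m$ be their real parts. The quotient of $N_i$ by the corresponding $m$ linear factors converges to a polynomial with no zero in $\mathcal C$. Therefore

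$$
|N_i(y)|\gtrsim\prod_{j=1}^m|y-\zeta_j|\qquad\text{on }\mathcal C.
$$

Let $x=\zeta_{\lceil m/2\rceil}$. At most $a$ of the $\zeta_j$ lie strictly on either side of $x$, so at most $a$ factors are smaller than $|y-x|$. Since the limiting multiplicities are at most $b$, all but at most $b$ factors exceed a fixed positive constant. It follows that

$$
|N_i(y)|\gtrsim\big(\min_j|y-\zeta_j|\big)^a\,|y-x|^{b-a}\qquad\text{on }\mathcal C.
$$

Now use the $i$th first stage, with $i$ large. For every $v\in I$, one of $d_0(v),\dots,d_{K-2}(v)$ lies in $\mathcal C$. So (A.1) holds with $\mathcal A=\{\zeta_j-\pi_2-\pi_1z:j\le m,\ z\le K-2\}$. ∎

The second lemma collects two sums. Let

$$
G(W)=\nu\max_{R:(W,R)\in\mathcal T}\omega(W,R),\qquad \bar\delta_n=\delta_n+\sum_WG(W),
$$

where $W$ ranges over the $O(\log n)$ lengths that occur in $\mathcal T$.

**Lemma 5.** *If $a\ge1$, then*

$$
\nu\sum_{\mathcal T}W^{1/2}\omega(W,R)\lesssim\delta_n\qquad\text{and}\qquad\sum_W\min\{G(W),W\bar\delta_n\}\lesssim\delta_n .
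$$

*Proof.* Put $X=\nu W^{1/2}\omega(W,R)$ and $\gamma=(s+1)(b-a-1)-a+1/2$. Since $s$ is an integer, $|\gamma|\ge1/2$. The minimum in (1) is the second term if $\gamma<0$, and the third if $\gamma>0$.

Suppose that $\gamma<0$, and let $w^{s+1}=\delta_n$, so that $\nu=\delta_nw^{a-1/2}$. On $\mathcal T$ we have $(w/W)^{s+1}\le R\le1$. Hence $W\ge w$, and each $W$ admits $O(1+\log(W/w))$ values of $R$. If $b\le a+1$, then $X\le\delta_n(w/W)^{a-1/2}$. Otherwise $X\le\delta_n(W/w)^\gamma$. In both cases $X\le\delta_n(w/W)^{1/2}$, which gives the first bound. It also gives $G(W)\le\delta_nw^{1/2}/W$ and $\bar\delta_n\lesssim\delta_nw^{-1/2}$. Splitting the sum at $W=w^{1/2}$ gives the second bound.

Suppose that $\gamma>0$, so that $b\ge a+2\ge3$. Let $w^{s+2}=\delta_n$, so that $\nu=\delta_nw^{b-3/2}$. Now $X$ decreases geometrically in $R$, and $R\ge\max\{W,w(w/W)^{s+1}\}$. Thus

$$
\sum_RX\lesssim\delta_n\min\{(W/w)^\gamma,(w/W)^{b-3/2}\}\le\delta_n\min\{(W/w)^{1/2},(w/W)^{3/2}\},
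$$

which gives the first bound. It also gives $G(W)\lesssim\delta_nw^{-1/2}\min\{1,(w/W)^2\}$ and $\bar\delta_n\lesssim\delta_nw^{-1/2}\log n$. Splitting the sum at $W=w^{3/4}$ gives the second bound. ∎

### A.7 Proof of Theorem 3

Let $\theta$ be the true structure and $F$ the distribution of $V$. For a function $u$ and an interval $J\subset I$, write

$$
[u]_J=\sup_{J'\subset J}\Big|\int_{J'}u\,dF\Big|,
$$

where $J'$ ranges over intervals. For a vector of functions, take the maximum over components.

Call a function *tame* if it is piecewise rational, with bounded degree and a bounded number of pieces. Such a function has a bounded number of monotone pieces. The second mean value theorem therefore gives

$$
[\varphi u]_J\lesssim\sup_J|\varphi|\cdot[u]_J\qquad\text{for tame }\varphi. \tag{A.3}
$$

**Step 1: a high-probability event.** Let $\hat F_{lz}$ be the empirical distribution of the $\hat V_i$ in half $l$ with $Z_i=z$. Fix $\beta>0$. From now on, constants may depend on $\beta$. By Chebyshev's inequality, the Dvoretzky–Kiefer–Wolfowitz inequality and the bound on the density, with probability at least $1-\beta$ for large $n$,

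$$
n_{lz}\gtrsim n,\qquad\max_i|\hat V_i-V_i|\lesssim\nu,\qquad\sup_{J}|\hat F_{lz}(J)-F(J)|\lesssim\nu . \tag{A.4}
$$

Every length $W$ in $\mathcal T$ is at least $\delta_n^{1/(s+1)}\ge\nu^{1/2}$. So $\hat F_{lz}(J)\lesssim|J|$ for cells of these lengths.

Under (A.4), $U_i(\theta)$ differs from $Y_i-E[Y_i|D_i,Z_i]$ by $O(\nu)$. Condition on all $(D_i,Z_i)$ and, when $l=2$, also on the first half of the sample, which fixes the selected cells. Order the observations by $\hat V_i$. Doob's maximal inequality bounds the conditional mean of $\langle U(\theta)\rangle_{l,J}$ by $O(\nu|J|^{1/2})$. This applies to $J=I$ and, when $l=2$, to every selected cell. Also, $n^{-1}\sum r(V_i)=O_p(\nu)$ uniformly over $\mathcal P$.

By Lemma 5 and Markov's inequality, with probability at least $1-2\beta$ we have (A.4), $Q_1(\theta)\lesssim\nu$ and, when $a\ge1$, $Q^*(\theta)\lesssim\nu$. We work on this event. Since $\theta\in\Theta$, each minimizer satisfies the same bound on its own criterion.

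**Step 2: population moments.** Let $\tilde\theta$ be either $\check\theta$ or $\hat\theta$. Define $\ell$ and $p_v$ by (3), and put $e_z(v)=p_v(d_z(v))$. These functions are uniformly Lipschitz, and

$$
U_i(\tilde\theta)-U_i(\theta)=e_{Z_i}(\hat V_i)+O(\nu).
$$

For a uniformly Lipschitz $f$ and intervals $J'\subset J$, integration by parts and (A.4) give

$$
\Big|\int_{J'}f\,d(\hat F_{lz}-F)\Big|\lesssim\nu\big(\sup_J|f|+|J|\big). \tag{A.5}
$$

Taking $J=I$, we obtain

$$
[e]_I\lesssim\nu,\qquad\Big|\int\tilde r\,dF\Big|\lesssim\nu. \tag{A.6}
$$

The Lipschitz property and the lower bound on the density then imply $\sup|e_z|\lesssim\nu^{1/2}$. So, for $f=e_z$ on a selected cell of length $W$, the right side of (A.5) is $O(\nu W)$. When $a\ge1$ and $\tilde\theta=\hat\theta$, the bounds on $Q^*$ and Lemma 5 therefore yield

$$
\sum_{\mathcal T}\omega(W,R)\max_{J\in\mathcal J(W,R)}[e]_J\lesssim\delta_n. \tag{A.7}
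$$

By (A.4), every point in the support of $D$ is within $O(\nu)$ of some $D_i$. Hence $\tilde g\ge1/(2L)$ on that support for large $n$.

**Step 3: reduction to two dimensions.** Let $S\subset\Pi_k$ be a two-dimensional space containing $g$ and $\tilde g$. Choose its orthonormal basis with $q_1=\tilde g/\|\tilde g\|$. Then $q_1\gtrsim1$ on the support of $D$.

Let $\ell^\perp$ be the component of $\ell$ orthogonal to $S$. If it is nonzero, put $q_3=\ell^\perp/\|\ell^\perp\|$ and $\Gamma(v)=\det[q_i(d_z(v))]_{i\le3,\,z\le2}$. By Cramer's rule, $\|\ell^\perp\|\Gamma$ is a combination of $e_0,e_1,e_2$ with bounded polynomial coefficients. Multiply by $\Gamma$ and integrate. Lemma 1 and compactness give $\int\Gamma^2dF\gtrsim1$. So (A.3) and (A.6) imply

$$
\|\ell^\perp\|\lesssim\nu .
$$

Put $\bar p_v=p_v-\ell^\perp\in S$ and $\bar e_z(v)=\bar p_v(d_z(v))$. Since $[\bar e-e]_J\lesssim\nu|J|$, the bounds (A.6) and (A.7) remain valid for $\bar e$. If $\|\ell\|$ is at most a suitably large multiple of $\nu$, there is nothing more to prove. Otherwise Lemma 4 applies to $S$. Take $x,\mathcal A,\mathcal B$ from that lemma, and let $\tau(v)=\mathrm{dist}(v,\mathcal B)$, which is bounded on $I$.

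The $q_2$-coordinate of $\bar p_v$ is

$$
u(v)=(\ell,q_2)+(g,q_2)\,r(v). \tag{A.8}
$$

Eliminating the $q_1$-coordinate gives

$$
u\,N(d_z)=q_1(d_z)\,\bar e_{z+1}-q_1(d_{z+1})\,\bar e_z,\qquad 0\le z\le K-2. \tag{A.9}
$$

For each $v$, choose $z\le K-2$ with $|d_z(v)-x|=\tau(v)$. For $j\in\{0,1\}$, put $x_j=x+j\pi_1$ and $y=d_{z+j}(v)$. Then

$$
\bar p_v(x_j)=\frac{q_1(x_j)}{q_1(y)}\,\bar e_{z+j}(v)+\varphi_j(v)u(v),\qquad
\varphi_j(v)=\frac{q_1(y)q_2(x_j)-q_1(x_j)q_2(y)}{q_1(y)}.
$$

Each $\varphi_j$ is tame, and $|\varphi_j|\lesssim|y-x_j|=\tau$. By (A.6), $\int\bar p_v\,dF=\ell+O(\nu)$. Because $\ell$ is linear, $\|\ell\|\lesssim|\ell(x_0)|+|\ell(x_1)|$. Therefore

$$
\|\ell\|\lesssim\nu+\sum_{j=0}^1\Big|\int\varphi_ju\,dF\Big|. \tag{A.10}
$$

**Step 4: the case $k\le2K-3$.** Here $a=0$ and $b\le1$, so (A.1) gives $|\varphi_j|\lesssim N^*$. Apply (A.9) with the index $z$ that attains $N^*(v)$. Outside a finite set, this writes $\varphi_ju$ as a combination of the $\bar e_z$ with bounded tame coefficients. By (A.3), (A.6) and (A.10), $\|\ell\|\lesssim\nu$, as required. Assume from now on that $a\ge1$, so that $\rho<1/2$.

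**Step 5: decomposition into cells.** Call a cell $J$ *good* if $\mathrm{dist}(J,\mathcal A)\ge|J|$, and *bad* otherwise. At most $3kK=M-1$ cells of each length are bad. If $J$ is good, has length $W$, and satisfies $\mathrm{dist}(J,\mathcal B)\ge R$, then (A.1), (A.3) and (A.9) give

$$
R\,[u]_J\lesssim\omega(W,R)\,[\bar e]_J. \tag{A.11}
$$

Let $R(J)$ be the largest dyadic number that is at most one and at most $\max\{|J|,\mathrm{dist}(J,\mathcal B)/2\}$. It has the same order as $|J|+\mathrm{dist}(J,\mathcal B)$. Hence $|\int_J\varphi_ju\,dF|\lesssim R(J)[u]_J$. For a good cell, (A.11) applies with $R=R(J)$.

Starting from the two cells of length one, repeatedly bisect every bad cell with $R(J)|J|^{s+1}\ge C_1\delta_n$, where $C_1$ is a large constant. The resulting partition has $O(1)$ cells of each length. For large $C_1$ and $n$, all its cells satisfy $(|J|,R(J))\in\mathcal T$.

A bad cell in the partition has $R(J)|J|^{s+1}$ of exact order $C_1\delta_n$. It also lies within $|J|$ of some $\zeta\in\mathcal A$, so $R(J)$ has the same order as $|J|+\mathrm{dist}(\zeta,\mathcal B)$. Thus $\zeta$ determines $|J|$ up to a bounded factor, and the partition has $O(1)$ bad cells in total.

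Divide each such cell $J$ into a fixed number of equal dyadic subcells, enough to include $s$ good and pairwise nonadjacent ones, $J_1,\dots,J_s$. For large $C_1$, these also satisfy $(|J_i|,R(J_i))\in\mathcal T$. By the mean value theorem, each $J_i$ contains a point at which $|u|\lesssim[u]_{J_i}/|J|$. By (A.8), $u$ is within $O(|J|^s)$ of a polynomial of degree at most $s-1$ on $J$. Lagrange interpolation at these $s$ separated points gives

$$
\sup_J|u|\lesssim|J|^s+|J|^{-1}\sum_i[u]_{J_i},\qquad\text{so that}\qquad R(J)[u]_J\lesssim\delta_n+\sum_iR(J_i)[u]_{J_i}.
$$

Substituting into (A.10), we obtain

$$
\|\ell\|\lesssim\delta_n+\sum_{J\in\mathcal G}R(J)[u]_J. \tag{A.12}
$$

Here $\mathcal G$ is a family of good cells with $(|J|,R(J))\in\mathcal T$, and it contains $O(1)$ cells of each length. By (A.6) and (A.11),

$$
R(J)[u]_J\lesssim G(|J|)\qquad\text{for }J\in\mathcal G. \tag{A.13}
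$$

Consequently, both $\|\check\alpha-\alpha\|$ and $\|\hat\alpha-\alpha\|$ are $O(\bar\delta_n)$.

**Step 6: use of the selected cells.** Now take $\tilde\theta=\hat\theta$. Fix $J\in\mathcal G$, and let $W=|J|$ and $R=R(J)$. We claim that there is a good cell $J'\in\mathcal J(W,R)$, with $\mathrm{dist}(J',\mathcal B)\ge R$, whose score is at least that of $J$.

Let $J^+$ be the cell of length $R$ containing $J$. If $R=W$, then $J^+=J$ is good. If $R>W$, then $\mathrm{dist}(J,\mathcal B)\ge2R$. In both cases $\mathrm{dist}(J^+,\mathcal B)\ge R$.

If $J^+$ was retained, then either $J$ was selected, or $M$ subcells of $J^+$ with scores at least as high were selected, and one of these is good. If $J^+$ was not retained, then one of the $M$ retained cells of length $R$ is good. Its highest-scoring subcell serves as $J'$, because $\mathcal B\subset\mathcal A$. This proves the claim.

By Step 1, (A.5) and the bound on the pilot, the score of any cell $J''$ of length $W$ equals

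$$
\max_z[g(d_z)r]_{J''}+O(\nu+W\bar\delta_n).
$$

Apply (A.3) to $g(d_z)$ and to its reciprocal. This shows that the first term has the same order as $[r]_{J''}$. Hence $[r]_J\lesssim[r]_{J'}+\nu+W\bar\delta_n$. By (A.8) and $\|\ell\|\lesssim\bar\delta_n$, the same inequality holds with $u$ in place of $r$.

Now apply (A.11) to $J'$, and combine the result with (A.13):

$$
R\,[u]_J\lesssim\omega(W,R)\max_{J'\in\mathcal J(W,R)}[\bar e]_{J'}+\nu+\min\{G(W),W\bar\delta_n\}.
$$

Sum over $\mathcal G$, and use (A.7), (A.12) and Lemma 5. This gives

$$
\|\hat\alpha-\alpha\|\lesssim\delta_n+\nu\log n\lesssim\delta_n .
$$

Since $\beta$ was arbitrary, the theorem follows. ∎

### A.8 Proof of Corollary 1

Theorems 2 and 3 give the rate. We have $\rho=1/2$ exactly when $a=0$, that is, when $k\le2K-3$. The upper bound remains valid in the subclass with $r(0)=0$.

For the lower bound in that subclass, let $\rho<1/2$. Denote by $p^*_v$ the polynomials of Section A.3 that give the exponent $\rho$, so that $E[p^*_V]=\delta^*\ell$ with $\delta^*$ of order $n^{-\rho}$. The contacts in Section A.4 are nonzero, so $p_0^*=0$ for large $n$. Let $h=n^{-1/(2s+1)}$ and $\delta=c\min\{\delta^*,h^s\}$, with $c$ small, and put

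$$
p_v=\delta\,\psi(v/h)\,\ell+\big(1-E[\psi(V/h)]\big)\frac{\delta}{\delta^*}\,p^*_v .
$$

Then $E[p_V]=p_0=\delta\ell$. The functions $r$ and $\tilde r$ defined as in Section A.3 therefore have mean zero and vanish at zero. The smoothness bounds still hold, and $E[p_V(D)^2]=O(c^2/n)$. The same two-point argument gives a lower bound of order $n^{-\max\{\rho,\,s/(2s+1)\}}$, which is slower than $n^{-1/2}$. ∎
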